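# Learning in Missingness-MDPs: An Exact Criterion and Tight Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A *missingness-MDP* (miss-MDP) is a partially observable Markov decision process in which the agent sees the state with some features erased. Wendland et al. (2026) showed that, for known dynamics, an ε-optimal policy can be learned from logged histories in finite time. Their theorem covers two types of missingness and needs a known lower bound on the missingness probabilities. We determine exactly which classes of missingness functions admit such a guarantee. No lower bound is needed, and the learnable classes include all functions that are missing at random (MAR), as well as several classes with self-censoring. For MAR, we also determine the sample complexity up to logarithmic factors: it is $\min\{K,\sqrt H\}\,H^3/(\mu\varepsilon^2)$. Here $H$ is the effective horizon, $K$ bounds the number of missingness patterns per state, and $\mu$ is the frequency of the rarest state in the data. Thus the cost stops growing once there are $\sqrt H$ patterns, and the worst-case horizon exponent is $7/2$.

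## 1 Introduction

Agents that control a Markov decision process (MDP) often have to act on incomplete records. A physician, for example, may know how an infection develops and still find that today's laboratory values are absent. Planning then requires knowing how values go missing, since this determines both what an absence means and how much will be visible later.

Wendland et al. (2026) formalize this situation as a *miss-MDP*. This is a partially observable MDP (POMDP) whose observations come from a *missingness function* $M$. The underlying MDP is known, $M$ is not, and the data consist of action–observation histories logged under an unknown policy that visits every reachable state.

Their main result (Theorem 3) returns an ε-optimal policy with high probability in finite time in two cases:

- Missingness depends only on features that are always observed (*simple MAR*).
- Features go missing independently, each can be observed, and none influences its own missingness.

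The theorem also assumes a known lower bound on the nonzero probabilities of $M$, and it gives no bound on the amount of data. We ask for which missingness its conclusion holds, and how much data is needed.

Our contributions are the following:

1. We prove that a class of missingness functions admits the guarantee **if and only if** it satisfies a one-step condition that we call *belief-identifiability*. No lower bound on probabilities is required (Section 3).
2. We verify this condition for general MAR, for dependent indicators without self-censoring, and for two classes with self-censoring (Section 3.1).
3. We learn every MAR miss-MDP from $\tilde O(\min\{K,\sqrt H\}H^3/(\mu\varepsilon^2))$ observations, apart from a term that matters only for very long histories. We also give an explicit bound for the second case above (Section 4).
4. We prove a matching lower bound for MAR (Section 5).

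### Related work

The taxonomy of missing data is due to Rubin (1976). Shpitser (2016) and Sadinle and Reiter (2017) identify models without self-censoring from independent records. Hirano et al. (2001) and Sadinle and Reiter (2019) show that outside knowledge of marginal distributions can identify self-censoring mechanisms. Our criterion builds on this idea, with the known dynamics supplying the distribution. The fact that MAR beliefs can be updated without knowing $M$ is due to Wendland et al. (2026, Remark 1). We use it for estimation.

Polynomial bounds for learning POMDPs typically assume that observations reveal the state distribution (Liu et al., 2022). For logged data, Zhang and Jiang (2025) also assume coverage of actions and beliefs, and history-dependent logging can make evaluation exponentially hard (Jajoo, 2026; Luo et al., 2026). Those works do not assume known dynamics. Our MAR bound does, but it needs only coverage of states. Even when states are disclosed during training, general observation functions incur a cost linear in the number of observations (Lee et al., 2023). Our MAR bound avoids this factor. Chen et al. (2023) bound online regret when entire states are lost independently of their values, and Wei et al. (2026) study missing rewards.

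Our algorithm for MAR borrows several techniques:

- occurrence–exposure estimation (Aalen, 1978);
- chaining with truncation (Ossiander, 1987);
- the total-variance argument (Azar et al., 2013);
- monotone and truncated variance-reduced value iteration (Sidford et al., 2018; Jin et al., 2024);
- dyadic partial sums (Dwork et al., 2010; Chan et al., 2011).

The lower bound uses the hypercube method of Assouad (1983).

## 2 Preliminaries

We write $\Delta(Y)$ for the set of distributions on a finite set $Y$.

**Definition 1 (Miss-MDP; Wendland et al., 2026).** An *underlying MDP* has a finite state space $S=S_1\times\dots\times S_n$, a finite action set $A$, transitions $T\colon S\times A\to\Delta(S)$, an initial distribution $b_0$, rewards $\varrho\colon S\times A\to[0,1]$, and a discount factor $\gamma\in[0,1)$. Let $Z=\prod_i(S_i\cup\{\bot\})$, and write $z\preceq s$ if $z_i\in\{s_i,\bot\}$ for all $i$. A *miss-MDP* adds a *missingness function* $M\colon S\to\Delta(Z)$ such that $M(z\mid s)>0$ only if $z\preceq s$.

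At time $t$, the agent sees $z_t\sim M(s_t)$ and chooses $a_t$. It does not observe rewards. A *policy* may randomize and may use all past observations and actions. Its value is $V_M(\pi)=\mathbb E\sum_t\gamma^t\varrho(s_t,a_t)$. It is *ε-optimal* if $V_M(\pi)\ge\sup_{\pi'}V_M(\pi')-\varepsilon$. For known $M$, such a policy can be computed by truncating the horizon.

Let $H=1/(1-\gamma)$. Let $X\subseteq S$ be the set of reachable states, which does not depend on $M$. Put $[z]=\{s\in X:z\preceq s\}$.

**Types of missingness.** The *pattern* $r\in\{0,1\}^n$ of $z$ has $r_i=1$ iff $z_i\ne\bot$. We write $M(r\mid s)$ for its probability in state $s$.

The function $M$ is *MAR* if there are numbers $p_z$ with $M(z\mid s)=p_z$ whenever $z\preceq s$. This includes simple MAR.

It has *independent indicators* if, given $s$, each feature $i$ is observed independently with some probability $q_i(s)$. In that case, *positivity* means that all $q_i(s)>0$, and feature $i$ is *self-censoring* if $q_i$ depends on $s_i$.

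## 3 Learnable missingness

> **Problem statement.** The learner knows the underlying MDP, a class $\mathcal M$ containing $M$, a precision $\varepsilon>0$, and a confidence $\delta\in(0,1)$. It reads independent histories $(z_0,a_0,\dots,z_{L-1},a_{L-1})$ generated by an unknown policy $\pi_b$. This policy is *fair*, meaning that its *coverage*
> $$\mu=\min_{s\in X}\frac1L\sum_{t<L}\mathbb P(s_t=s)$$
> is positive. The learner does not know $\mu$. It must stop almost surely and, with probability at least $\delta$, return an ε-optimal policy.

We call a class $\mathcal M$ of missingness functions on $S$ *learnable* if, for every underlying MDP on $S$ and all $L,\varepsilon,\delta$, one learner solves this problem for all $M\in\mathcal M$ and all fair $\pi_b$.

For $\beta\in\Delta(S)$, let $\beta M=\sum_s\beta(s)M(s)$ be the distribution of a single observation.

**Definition 2 (Belief-identifiability).** The class $\mathcal M$ is *belief-identifiable* if, for all $\beta\in\Delta(S)$, all $M\in\mathcal M$, and all $M'$ in the closure of $\mathcal M$,
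$$\beta M=\beta M'\quad\Longrightarrow\quad M(s)=M'(s)\ \text{ for all }s\in\operatorname{supp}\beta.$$

The same $\beta$ appears on both sides. Classical identifiability must also distinguish mechanisms paired with different state distributions, and so it excludes classes that are allowed here.

**Theorem 1 (Characterization).** *A class $\mathcal M$ is learnable if and only if it is belief-identifiable. If it is also semialgebraic over $\mathbb Q$, the learner can be taken to be an algorithm on rational inputs.*

The proof is in Appendix A. The initial distribution is known, so the first observation identifies $M$ on its support. This determines the beliefs at the next step, which identify $M$ on further states, and so on. The closure in Definition 2 lets the learner recognize when it may stop.

### 3.1 Types of learnable missingness

**Proposition 1.** *Each of the following classes is belief-identifiable and semialgebraic over $\mathbb Q$.*

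- **(a) MAR.** All MAR functions.
- **(b) Dependent indicators without self-censoring.** All $M$ with the following two properties. First, the patterns of positive probability form an upward-closed set $R_M$ that is the same for all states. Second, for $r\in R_M$ with $r_i=0$, the odds $M(r\mid s)/M(r+e_i\mid s)$ do not depend on $s_i$.
- **(c) Ordered self-censoring.** For a fixed $k\in\{0,\dots,n\}$, all $M$ with independent indicators and positivity such that $q_i$ does not depend on $s_i$ for $i\le k$, and $q_i$ depends only on $s_1,\dots,s_i$ for $i>k$.
- **(d) Joint censoring.** All $M$ in which a fixed set of features goes missing together, with a probability that depends arbitrarily on the state, while the other features are always observed.

Class (a), together with class (c) for $k=n$, contains both cases of Wendland et al. Taking $k=n-1$ allows one feature to censor itself in any way that respects positivity. Class (d) contains their Example 3. It also contains the joint self-censoring in their *Predator* benchmark, which they treat as unidentifiable.

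**Example 1 (Unordered self-censoring).** Let $S=\{-1,1\}^2$ and let $\beta$ be uniform. Let $M$ have independent indicators with $q_1=\frac12+\frac14s_1s_2$ and $q_2=\frac12$, and let $M'$ exchange $q_1$ and $q_2$. Complete observations have the same probabilities under both. So do observations with one missing feature, each of which has probability $1/8$. Hence $\beta M=\beta M'$. By Theorem 1, independence and positivity alone do not give a learnable class.

## 4 Approximating miss-MDPs with few samples

We measure data in observations, so one history counts as $L$. The notation $\tilde O$ hides factors polylogarithmic in $|X|$, $H$, $1/\varepsilon$ and $1/(1-\delta)$.

**Outline.** Section 4.1 estimates a general MAR function. Section 4.2 turns the estimates into a policy. Section 4.3 treats independent indicators. All proofs are in Appendix B.

### 4.1 Approximating M for MAR

Under MAR, the distribution $\beta_t$ of $s_t$ given everything seen before $z_t$ can be computed without $M$. Indeed, $\beta_0=b_0$, and the factor $p_{z_t}$ cancels in Bayes' rule:
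$$\beta_{t+1}\propto\sum_{s\in[z_t]}\beta_t(s)\,T(s,a_t).$$
The next observation equals $z$ with conditional probability $p_z\beta_t([z])$. We call $\beta_t([z])$ the *exposure* to $z$. From now on, sums over $z$ omit observations with $[z]=\emptyset$.

**Computing $\hat p$.** A *batch of level $m$* reads fresh histories and numbers their steps consecutively by $j$. Let $\omega_j(z)$ be the largest weight in $[0,1]$ that keeps
$$\sum_{j'\le j}\omega_{j'}(z)\beta_{j'}([z])\le m\,|[z]|.$$
The batch ends with the first history after which equality holds for every $z$. It returns
$$\hat p_z=\frac1{m\,|[z]|}\sum_j\omega_j(z)\mathbf 1_{z_j=z}.\tag{1}$$

### 4.2 Computing a policy with the approximations

Let $K$ be a known bound on $\max_s|\operatorname{supp}M(s)|$. The choice $K=2^n$ is always valid.

**Few patterns.** If $K\le\sqrt H$, we take one batch, set $\widehat M(z\mid s)\propto\hat p_z\mathbf 1_{z\preceq s}$, and plan in the resulting miss-MDP.

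**Many patterns.** If $K>\sqrt H$, we estimate only the expectations needed for value iteration.

Extend any function $F$ on $\Delta(X)$ to nonnegative vectors by $F(x)=\|x\|_1F(x/\|x\|_1)$ and $F(0)=0$. Let $\beta|_z$ be $\beta$ with the entries outside $[z]$ set to zero. With $\varrho_a$ and $T_a$ the reward vector and transition matrix of action $a$, define
$$PF(\beta)=\sum_zp_zF(\beta|_z),\qquad G_W(b)=\max_a\{\langle b,\varrho_a\rangle+\gamma W(bT_a)\}.$$
Thus $PF(\beta)$ is the expectation of $F$ at the posterior after one observation. The optimal value $W^*(\beta)$ from initial distribution $\beta$ satisfies the Bellman equation $W^*=PG_{W^*}$.

For $\theta,\zeta\in(0,1]$, let $\psi_\theta(x)=x-\theta|x|$. We estimate $PF$ from below by
$$\widehat P_\theta F(\beta)=\max_{c\in[0,H]}\Big\{c+\sum_z\hat p_z\,\psi_\theta\big(F(\beta|_z)-c\beta([z])\big)\Big\}-\zeta.\tag{2}$$
Each application of $\widehat P_\theta$ uses a fresh batch, whose level is given in Lemma 3.

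Let $Q$ be the largest power of two with $Q\le H$, and put $q=1+\log_2Q$. Set
$$\theta_*=\frac{\varepsilon}{16H^{3/2}},\qquad \zeta=\frac{\varepsilon}{16qH},\qquad u_t=H\Big(1-\frac1{2H}\Big)^t,\qquad t_*=\Big\lceil2H\ln\frac{2H}\varepsilon\Big\rceil.$$
Start from $W_0=0$. For $t=0,\dots,t_*-1$, write $G_t=G_{W_t}$ and $\ell_t=\gcd(t,Q)$, and compute
$$E_t=\begin{cases}\widehat P_{\theta_*}G_t&\text{if }\ell_t=Q,\\ E_{t-\ell_t}+\widehat P_{1/(8q\ell_t)}(G_t-G_{t-\ell_t})&\text{otherwise,}\end{cases}\tag{3}$$
$$B_t(\beta)=\max_{\beta'\in\Delta(X)}\{E_t(\beta')-H\|\beta-\beta'\|_1\},$$
$$W_{t+1}=\min\big\{\max\{W_t,B_t\},\ W_t+u_t-u_{t+1}\big\}.\tag{4}$$
The maximizers in these formulas define the output policy, as described in Appendix B.3.

**Theorem 2 (Sample bound for MAR).** *Let $M$ be MAR and $0<\varepsilon\le\sqrt H$. The learner above stops almost surely. With probability at least $\delta$, it returns an ε-optimal policy after reading*
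$$\tilde O\left(\frac{\min\{K,\sqrt H\}\,H^3}{\mu\,\varepsilon^2}+\frac{HL}{\mu}\right)$$
*observations.*

The first term dominates whenever $L\le H^2/\varepsilon^2$. The theorem does not require complete observations ever to occur, or the logging policy to try every action.

### 4.3 Approximating M with independent missingness indicators

For the second class of Wendland et al., their estimator of $M$ already gives an explicit bound.

**Proposition 2.** *Suppose $M$ has independent indicators, positivity and no self-censoring. Let $\alpha=\min_{s\in X}M(s\mid s)$ be the least probability of a complete observation. There is a learner that knows neither $\alpha$ nor $\mu$, stops almost surely, and with probability at least $\delta$ returns an ε-optimal policy after*
$$O\left(\frac{nH^3/\varepsilon^2+L}{\alpha\mu}\,\ln\frac{4n|X|}{1-\delta}\right)$$
*observations.*

## 5 A matching lower bound

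For fully observable MDPs with a generative model, the optimal horizon dependence is $H^3$ (Azar et al., 2013). The additional factor in Theorem 2 cannot be removed.

**Theorem 3 (Lower bound for MAR).** *There is an absolute constant $c>0$ with the following property. Let $H\ge16$, $K\ge2$, $L\ge1$, $0<\varepsilon\le\sqrt H/5600$ and $0<\mu\le1/(4HL)$. Then there are an underlying MDP with at most $2H$ reachable states, a logging policy with coverage $\mu$, and a finite family of MAR functions with at most $K$ patterns per state, such that the following holds. If a learner, on every member of the family, returns an ε-optimal policy within $N$ observations with probability at least $3/4$, then*
$$N\ge c\,\frac{\min\{K,\sqrt H\}\,H^3}{\mu\,\varepsilon^2}.$$

In the construction (Appendix C), the agent bets on which pattern in each of $d$ pairs is more likely. It then sees a pattern and reports whether it has won. Each report moves a random walk whose steps are worth about $\sqrt H$.

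The transitions cannot depend on the pattern, so they cannot check the report directly. Instead, rare hidden states punish a false report with probability about $1/d$, at a cost of about $H$. Honesty therefore pays as long as $d$ is at most of order $\sqrt H$. This is the origin of the factor $\min\{K,\sqrt H\}$.

## 6 Conclusion

With known dynamics, near-optimal policies can be learned from fair histories exactly for the belief-identifiable classes of missingness. For MAR, Theorems 2 and 3 match up to logarithmic factors in their common range whenever $L\le H^2/\varepsilon^2$.

Our bounds concern data, and we do not claim polynomial running time. The hard instances are not simple MAR, and they use exponentially many actions in $\min\{K,\sqrt H\}$. Sharp rates for few actions, for simple MAR, and for classes (b)–(d) remain open.

## A Proofs for Section 3: learnability

Throughout the appendices, $\eta=1-\delta$ is the allowed probability of failure.

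### A.1 Bounding the value difference

Define the pseudometric
$$\operatorname{hel}(M,M')=\max_{s\in X}\big\|\sqrt{M(s)}-\sqrt{M'(s)}\big\|_2.$$
The following standard Hellinger argument does not require $M$ and $M'$ to have the same support. This is why we need no lower bound on their probabilities.

**Lemma 1.** *Every policy $\pi$ satisfies $|V_M(\pi)-V_{M'}(\pi)|\le H^{3/2}\operatorname{hel}(M,M')$. In particular, if $\operatorname{hel}(M,M')\le\varepsilon_M:=\varepsilon/(4H^{3/2})$, then every $\varepsilon/2$-optimal policy for $M'$ is ε-optimal for $M$.*

*Proof.* Put $x=\operatorname{hel}(M,M')$. For every $s\in X$, the affinity $\sum_z\sqrt{M(z\mid s)M'(z\mid s)}$ is at least $1-x^2/2$. The two trajectory laws share their transition and policy kernels. Summing out the variables from last to first shows that the laws up to and including $a_t$ have affinity at least $(1-x^2/2)^{t+1}$. Their total variation distance is therefore at most
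$$\sqrt{1-(1-x^2/2)^{2(t+1)}}\le x\sqrt{t+1}.$$
By Cauchy–Schwarz, $\sum_t\gamma^t\sqrt{t+1}\le\sqrt{H\cdot H^2}$, which gives the first claim. The second follows by applying the first twice. ∎

### A.2 Proof of Theorem 1

Assume first that $\mathcal M$ is belief-identifiable.

**Eliminating the logging policy.** For a prefix $h=(z_0,a_0,\dots,z_{t-1},a_{t-1})$ with $t<L$, define a vector $\nu_M(h)$ by
$$\nu_M(\emptyset)=b_0,\qquad \nu_M(hza)=\sum_s\nu_M(h)(s)\,M(z\mid s)\,T(s,a).$$
Put $w_M(h)=\|\nu_M(h)\|_1\le1$ and $w_M(hz)=\sum_s\nu_M(h)(s)M(z\mid s)$. These are polynomials in $M$.

Let $\pi_b(h)$ be the product of the action probabilities along $h$. Then
$$\mathbb P(h,s_t=s)=\pi_b(h)\nu_M(h)(s),\quad \mathbb P(h)=\pi_b(h)w_M(h),\quad \mathbb P(hz)=\pi_b(h)w_M(hz).$$

**The learner.** Let $\widehat{\mathbb P}_k$ denote prefix frequencies among the first $k$ histories, and let $C$ be the number of pairs $(h,z)$. Choose rationals $x_k\to0$ with $x_k>0$ and $2kx_k^2\ge\ln(2Ck(k+1)/\eta)$. Define
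$$\mathcal C_k=\Big\{M'\in\mathcal M:\ \big|\widehat{\mathbb P}_k(hz)\,w_{M'}(h)-\widehat{\mathbb P}_k(h)\,w_{M'}(hz)\big|\le x_k\ \text{ for all }h,z\Big\}.$$
Stop as soon as $\mathcal C_k$ is nonempty and has $\operatorname{hel}$-diameter at most $\varepsilon_M$. Return an $\varepsilon/2$-optimal policy for any of its members. For semialgebraic $\mathcal M$, quantifier elimination over the reals (Tarski, 1951) decides the stopping test and supplies a member.

**Correctness.** For $M'=M$, the expression inside the absolute value is an average of $k$ independent variables with mean zero, each ranging over an interval of length at most one. Hoeffding's inequality gives $\mathbb P(M\notin\mathcal C_k)\le\eta/(k(k+1))$. Thus, with probability at least $\delta$, all the sets $\mathcal C_k$ contain $M$. Lemma 1 then shows that the output is ε-optimal.

**Termination.** Almost surely, $\widehat{\mathbb P}_k\to\mathbb P$ and, by Borel–Cantelli, $M\in\mathcal C_k$ for all large $k$. Suppose the learner never stops on such a run. Then for all large $k$ there is $M_k\in\mathcal C_k$ with $\operatorname{hel}(M_k,M)>\varepsilon_M/2$. A limit point $M'$ lies in the closure of $\mathcal M$, has $\operatorname{hel}(M',M)>0$, and satisfies
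$$\pi_b(h)\big(w_M(hz)w_{M'}(h)-w_M(h)w_{M'}(hz)\big)=0\quad\text{for all }h,z.\tag{5}$$

We claim that, for every $h$ with $\mathbb P(h)>0$, we have $\nu_{M'}(h)=\nu_M(h)$, and $M'=M$ on the support of this vector. The vectors agree for the empty prefix. If they agree at $h$, then (5) gives $\beta M=\beta M'$ for $\beta=\nu_M(h)/w_M(h)$. Belief-identifiability gives $M'=M$ on $\operatorname{supp}\beta$, so the vectors also agree at every $hza$. This proves the claim by induction.

By fairness, these supports cover $X$. Hence $\operatorname{hel}(M',M)=0$, a contradiction.

**Necessity.** Suppose that $\beta,M,M'$ violate Definition 2. Then some observation $z$ has the same probability $v>0$ under $\beta M$ and $\beta M'$, but different posteriors $b$ and $b'$. Choose $s^\circ$ with $g:=(b(s^\circ)-b'(s^\circ))/2>0$.

Let $b_0=T(s,a)=\beta$ for all $s,a$, with any discount factor. There are two actions. The first pays $\mathbf 1_{s=s^\circ}$, and the second pays the constant $b(s^\circ)-g$. Take $L=1$ and a constant logging policy, which is fair. Set $\varepsilon=vg/5$ and $\delta=3/4$.

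Let $x$ be the probability that a policy chooses the first action when $z_0=z$. This choice can be changed without affecting any later reward. Hence the policy loses at least $vg(1-x)$ under $M$, so ε-optimality requires $x\ge4/5$.

Choose $M_j\in\mathcal M$ with $M_j\to M'$. For large $j$, the policy loses at least $vgx/2$ under $M_j$, so ε-optimality requires $x\le2/5$.

If a learner existed, there would be a finite $k$ such that, under $M$, it stops within $k$ histories with $x\ge4/5$ with probability greater than $2/3$. Since $\beta M_j\to\beta M$, the same holds under $M_j$ for large $j$. The learner therefore fails on $M_j$ with probability greater than $2/3$, a contradiction. ∎

### A.3 Proof of Proposition 1

Each class is a finite union of sets defined by rational polynomial equations and inequalities. Let $M$ be in the class, let $M'$ be in its closure, and suppose $\beta M=\beta M'$.

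**(a)** The class is closed. We have $(\beta M)(z)=p_z\sum_{s\succeq z}\beta(s)$, which determines $p_z$ whenever $z\preceq s$ for some $s\in\operatorname{supp}\beta$.

**(b)** For $r\in R_M$, define
$$\lambda^M_r(s)=\sum_{r'\ge r}(-1)^{|r'|-|r|}\ln M(r'\mid s).$$
If $r_i=0$, pairing the terms $r'$ and $r'+e_i$ shows that $\lambda_r^M$ does not depend on $s_i$. So it depends only on the features that are observed under $r$.

Let $M_j\to M'$ with $M_j$ in the class. We show by downward induction on $r$ that $M'(r\mid\cdot)=M(r\mid\cdot)$ on $\operatorname{supp}\beta$. If $r\notin R_M$, then $r$ has probability zero under $\beta M=\beta M'$, and both sides vanish.

Otherwise $r$ has positive probability under $\beta M'$, so $r\in R_{M_j}$ for large $j$. The induction hypothesis for the patterns $r'>r$ gives, for $s\in\operatorname{supp}\beta$,
$$\frac{M'(r\mid s)}{M(r\mid s)}=\lim_j\exp\big(\lambda_r^{M_j}(s)-\lambda^M_r(s)\big).$$
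For each $z$ with pattern $r$, this ratio is thus constant on $\{s\in\operatorname{supp}\beta:z\preceq s\}$. The equality $(\beta M)(z)=(\beta M')(z)$ forces the constant to be one.

**(c)** The function $M'$ has the same form, with probabilities $q_i'\ge0$. Fix $s\in\operatorname{supp}\beta$.

For $i\le k$, both $q_i(s)$ and $q'_i(s)$ equal $\mathbb P(z_i\ne\bot\mid z_{-i}=s_{-i})$ under the common observation law. Here the subscript $-i$ omits feature $i$, and the conditioning event has positive probability by positivity.

For $i>k$,
$$\mathbb P(z_{\le i}=s_{\le i})=q_i(s)\sum_{s':\,s'_{\le i}=s_{\le i}}\beta(s')\prod_{j<i}q_j(s').$$
The sum is positive and, by induction on $i$, is the same for $M'$. Hence $q_i'(s)=q_i(s)$.

**(d)** The class is closed. The probability $\beta(s)M(s\mid s)$ of observing $s$ completely determines $M(s\mid s)$ on $\operatorname{supp}\beta$. The only other pattern receives the remaining probability. ∎

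## B Proofs for Section 4: sample bounds

**Outline.** Appendix B.1 gives a concentration inequality for one batch. Appendix B.2 makes it uniform over beliefs, with no dependence on the number of patterns. Appendix B.3 proves Theorem 2, and Appendix B.4 proves Proposition 2.

### B.1 A single batch

**Lemma 2.** *Let $M$ be MAR, and consider a batch of level $m$.*

1. *The batch ends almost surely. For $\eta'\in(0,1)$, with probability at least $1-\eta'$ it reads at most $(2m+L+8L\ln(|X|/\eta'))/\mu$ observations.*
2. *Fix $B,x>0$, $\theta\in(0,1]$, and numbers $g_z$ with $|g_z|\le B|[z]|$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_z(\hat p_z-p_z)g_z\Big|\le\theta\sum_zp_z|g_z|+\frac{Bx}{\theta m}.$$

*Proof.* **Length.** All quotas are filled once $\sum_j\beta_j(s)\ge m$ for every $s\in X$. For fixed $s$, the quantities $L^{-1}\sum_{t<L}\beta_t(s)$ are independent across histories, lie in $[0,1]$, and have mean at least $\mu$. By the Chernoff bound, their sum over $k$ histories is below $k\mu/2$ with probability at most $e^{-k\mu/8}$. Take $k=\lceil(2m/L+8\ln(|X|/\eta'))/\mu\rceil$ and a union bound over $s$. Letting $\eta'\to0$ gives almost sure termination.

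**Concentration.** Let $Y_j=\omega_j(z_j)g_{z_j}/(m|[z_j]|)$, so that $|Y_j|\le B/m$. Let $\mathbb E_j$ condition on everything seen before $z_j$. This information determines the weights $\omega_j$. Since the quotas are filled exactly,
$$\sum_jY_j=\sum_z\hat p_zg_z,\qquad\sum_j\mathbb E_jY_j=\sum_zp_zg_z,\qquad\sum_j\mathbb E_j|Y_j|=\sum_zp_z|g_z|.$$
Put $\lambda=\theta m/B$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E_je^{\lambda Y_j}\le\exp\big(\lambda\mathbb E_jY_j+\lambda\theta\,\mathbb E_j|Y_j|\big).$$
Thus $\exp\big(\lambda\sum_j(Y_j-\mathbb E_jY_j-\theta\mathbb E_j|Y_j|)\big)$ is a nonnegative supermartingale. By Fatou's lemma, its expectation at the end of the batch is at most one. Apply Markov's inequality, and repeat the argument for $-g$. ∎

### B.2 All beliefs at once

Define
$$\operatorname{dev}_F(\beta,c)=\sum_zp_z\,\big|F(\beta|_z)-c\beta([z])\big|.$$
This equals $\mathbb E|F(b)-c|$, where $b$ is the posterior after one observation. All Lipschitz constants below refer to $\|\cdot\|_1$.

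**Lemma 3 (Uniform lower estimate).** *Let $F$ be fixed before the batch, and suppose its extension to nonnegative vectors is $6H$-Lipschitz. For $\theta,\zeta\in(0,1]$ and $\eta'\in(0,1)$, put*
$$\iota=\ln\frac{16|X|}{\eta'},\qquad J=\Big\lceil\log_2\frac{256H|X|}{\zeta}\Big\rceil,\qquad m=\Big\lceil\frac{256H\iota J^2}{\theta\zeta}\Big\rceil.$$
*With probability at least $1-\eta'$, a batch of level $m$ satisfies, for all $\beta\in\Delta(X)$ and $c\in[0,H]$,*
$$PF(\beta)-2\theta\operatorname{dev}_F(\beta,c)-2\zeta\ \le\ \widehat P_\theta F(\beta)\ \le\ PF(\beta).$$

*Proof.* Write $f_z(\beta,c)=\psi_\theta(F(\beta|_z)-c\beta([z]))$, abbreviated to $f_z$.

**Rounding.** For $k=0,\dots,J$, round each entry of $\beta$ down to a multiple of $2^{-k}$, and round $c$ down to a multiple of $H2^{-k}$. Call the result $(\beta^k,c^k)$. The integer vector $2^k\beta^k$ has sum at most $2^k$. The number of possible results is therefore at most
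$$(|X|+1)^{2^k}(2^k+1)\le(4|X|)^{2^k}.$$
Since $\psi_\theta$ is 2-Lipschitz,
$$|f_z-f_z(\beta^k,c^k)|\le2\big(6H|[z]|+H|[z]|+H\big)2^{-k}\le a_{z,k}:=16H2^{-k}|[z]|.$$

**Shrinking.** Obtain $f_z^k$ by moving $f_z(\beta^k,c^k)$ toward zero by $a_{z,k}$, stopping at zero. Then $f_z^k$ lies between $0$ and $f_z$, and $|f_z-f_z^k|\le2a_{z,k}$. Also $f_z^0=0$, because $|f_z(\beta^0,c^0)|\le14H\le a_{z,0}$.

The increments $g_z^k=f_z^k-f_z^{k-1}$ consequently satisfy
$$|g_z^k|\le|f_z|\qquad\text{and}\qquad|g_z^k|\le2a_{z,k-1}=64H2^{-k}|[z]|.$$
The vector $g^k$ is determined by $(\beta^k,c^k)$.

**Summing the increments.** For $1\le k\le J$, apply Lemma 2 to every possible $g^k$, with $B=64H2^{-k}$, $x=2^k\iota$, and $\theta/(2J)$ in place of $\theta$. The total failure probability is at most $\sum_{k\ge1}2(\eta'/4)^{2^k}\le\eta'/2$. Otherwise, for all $(\beta,c)$,
$$\Big|\sum_z(\hat p_z-p_z)f_z^J\Big|\le\frac\theta2\sum_zp_z|f_z|+\frac{128H\iota J^2}{\theta m}\le\theta\operatorname{dev}_F(\beta,c)+\frac\zeta2.$$
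The last step uses $|\psi_\theta(x)|\le2|x|$.

**The remainder.** We have $\sum_zp_z|[z]|=|X|$. Apply Lemma 2 with $g_z=|[z]|$, $B=\theta=1$ and $x=\iota$. Except with probability $\eta'/8$, it gives $\sum_z\hat p_z|[z]|\le3|X|$. Hence
$$\Big|\sum_z(\hat p_z-p_z)(f_z-f^J_z)\Big|\le32H2^{-J}\cdot4|X|\le\zeta/2.$$

**Combining the bounds.** Since $\sum_zp_z\beta([z])=1$,
$$c+\sum_zp_zf_z=PF(\beta)-\theta\operatorname{dev}_F(\beta,c).$$
Replacing $p$ by $\hat p$ changes the left side by at most $\theta\operatorname{dev}_F(\beta,c)+\zeta$. Subtracting $\zeta$ and maximizing over $c$ gives both inequalities. ∎

### B.3 Proof of Theorem 2

**Few patterns.** Let $K\le\sqrt H$ and $\iota=\ln(4K|X|/\eta)$. Use one batch of level $m=\lceil256K\iota H^3/\varepsilon^2\rceil$.

If $p_z=0$, then $\hat p_z=0$. For each of the at most $K|X|$ other observations, apply Lemma 2 to its indicator, with $B=1$, $x=\iota$ and $\theta=\min\{1,\sqrt{\iota/(mp_z)}\}$. This gives $|\hat p_z-p_z|\le2\sqrt{p_z\iota/m}$ if $p_z\ge\iota/m$, and $|\hat p_z-p_z|\le2\iota/m$ otherwise. So, with probability at least $1-\eta/2$, all these observations satisfy
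$$\big(\sqrt{\hat p_z}-\sqrt{p_z}\big)^2\le\min\Big\{|\hat p_z-p_z|,\ \frac{(\hat p_z-p_z)^2}{p_z}\Big\}\le\frac{4\iota}m.$$

Normalizing the vector $(\sqrt{\hat p_z})_{z\preceq s}$ at most doubles its distance to the unit vector $\sqrt{M(s)}$. If the vector is zero, any choice of $\widehat M(s)$ obeys the same bound. Therefore $\operatorname{hel}(\widehat M,M)^2\le16K\iota/m\le\varepsilon_M^2$. Lemma 1 and the length bound of Lemma 2, with $\eta'=\eta/2$, finish this case.

For the rest of the proof, consider the iteration (3)–(4), with $\eta'=\eta/(2t_*)$.

**Lemma 3 applies.** Each $B_t$ is $H$-Lipschitz. By induction, so is $W_t$. Moreover, (4) gives
$$0\le W_t-W_{t'}\le u_{t'}-u_t\qquad(t'\le t).\tag{6}$$
In particular $0\le W_t\le H$. Since $1+\gamma H=H$, each $G_t$ is also $H$-Lipschitz on $\Delta(X)$ with values in $[0,H]$. The functions $G_t$ satisfy (6) as well.

For nonzero nonnegative vectors $x,y$,
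$$\|y\|_1\Big\|\frac{x}{\|x\|_1}-\frac y{\|y\|_1}\Big\|_1\le2\|x-y\|_1.$$
So the extension of $G_t$ is $3H$-Lipschitz, and the differences in (3) are $6H$-Lipschitz. Each of these functions is determined before its batch is read. Thus, with probability at least $\delta$, Lemma 3 and the length bound of Lemma 2 hold for all $t_*$ batches. We work on this event.

**Constructing the policy.** We construct inductively, for every $\beta$, a policy $\pi_{t,\beta}$ whose value from $\beta$ is at least $W_t(\beta)$. For $t=0$, any policy works.

If $B_t(\beta)\le W_t(\beta)$, keep $\pi_{t,\beta}$. Otherwise let $\beta'$ attain the maximum defining $B_t(\beta)$. On seeing $z$, form the posterior $b=\beta'|_z/\beta'([z])$, play an action $a$ attaining $G_t(b)$, and continue with $\pi_{t,bT_a}$. Act arbitrarily if $\beta'([z])=0$.

From $\beta'$, this policy has value at least $PG_t(\beta')$. By Lemma 3 and telescoping in (3), $PG_t\ge E_t$. The value of a fixed policy is linear in the initial distribution, with coefficients in $[0,H]$. Its value from $\beta$ is therefore at least $B_t(\beta)\ge W_{t+1}(\beta)$.

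It follows that $W_t\le W^*$. The learner returns $\pi_{t_*,b_0}$, a decision tree of depth at most $t_*$ followed by arbitrary actions. For rational inputs, all functions in (2)–(4) are semialgebraic, so this tree can be computed by quantifier elimination.

**Accumulated deviation.** Write $G^*=G_{W^*}$ and $D^*(\beta)=\operatorname{dev}_{G^*}(\beta,W^*(\beta))$. Starting from $\beta$, let $b$ be the random posterior, and let $\beta^+=bT_a$ for an action $a$ attaining $G^*(b)$. Repeating this step defines a Markov chain $\beta^{(0)}=\beta,\beta^{(1)},\dots$. Put
$$\Phi(\beta)=\sum_{k\ge0}\gamma^k\,\mathbb E D^*(\beta^{(k)}),\qquad\text{so that}\qquad\Phi(\beta)=D^*(\beta)+\gamma\,\mathbb E\Phi(\beta^+).$$
We have $\mathbb EG^*(b)=W^*(\beta)$ and $0\le G^*(b)\le1+\gamma W^*(\beta^+)$. Hence
$$D^*(\beta)^2\le\mathbb EG^*(b)^2-W^*(\beta)^2\le2H+\gamma\,\mathbb EW^*(\beta^+)^2-W^*(\beta)^2.$$
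Telescoping gives $\sum_k\gamma^k\mathbb ED^*(\beta^{(k)})^2\le2H^2$. By Cauchy–Schwarz, $\Phi\le\sqrt2H^{3/2}$, and so $2\theta_*\Phi\le\varepsilon/4$.

**The error invariant.** We prove by induction that
$$W^*-W_t\le u_t+2\theta_*\Phi+\varepsilon/4.\tag{7}$$
This holds for $t=0$, since $u_0=H$. Suppose it holds up to $t$.

Let $t_0$ be the largest multiple of $Q$ with $t_0\le t$. Since $t-t_0<H$, Bernoulli's inequality gives $u_{t_0}\le2u_t$. Each recursive step in (3) deletes the lowest nonzero binary digit of the index. Thus $E_t$ is the sum of $E_{t_0}$ and at most $q-1$ estimates of differences.

By (6), a difference with step $\ell$ takes values in $[0,\ell u_t/H]$. By Lemma 3 with $c=0$, its estimate falls short by at most $u_t/(4qH)+2\zeta$.

For $E_{t_0}$, use $c=W^*(\beta)$. The induction hypothesis gives $0\le G^*-G_{t_0}\le2u_t+\varepsilon/2$. Also $\theta_*\le1/(16H)$, because $\varepsilon\le\sqrt H$. So this estimate falls short by at most
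$$2\theta_*D^*(\beta)+\frac{u_t}{4H}+\frac\varepsilon{16H}+2\zeta.$$
Adding these bounds and using $2q\zeta=\varepsilon/(8H)$ yields
$$PG_t(\beta)-E_t(\beta)\le2\theta_*D^*(\beta)+\frac{u_t}{2H}+\frac\varepsilon{4H}.$$
The Bellman equation and (7) give
$$W^*(\beta)-PG_t(\beta)\le\gamma\,\mathbb E(W^*-W_t)(\beta^+)\le\gamma\Big(u_t+2\theta_*\mathbb E\Phi(\beta^+)+\frac\varepsilon4\Big).$$
The sum of the last two inequalities is $W^*-E_t\le u_{t+1}+2\theta_*\Phi+\varepsilon/4$. By (7), the same bound holds with $W_t+u_t-u_{t+1}$ in place of $E_t$. Since $W_{t+1}$ is at least the minimum of these two functions, (7) holds for $t+1$.

Finally, $u_{t_*}\le\varepsilon/2$. Hence $W_{t_*}(b_0)\ge W^*(b_0)-\varepsilon$, and the returned policy is ε-optimal.

**Counting observations.** At most $1+t_*/Q=\tilde O(1)$ indices have $\ell_t=Q$. Each uses a batch of level $\tilde O(H^{7/2}/\varepsilon^2)$.

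Every other index uses level $\tilde O(\ell_tH^2/\varepsilon)$. For each power of two $\ell<Q$, at most $t_*/\ell$ indices have $\ell_t=\ell$. These levels therefore sum to $\tilde O(H^3/\varepsilon)$, which is $\tilde O(H^{7/2}/\varepsilon^2)$ because $\varepsilon\le\sqrt H$.

There are $t_*=\tilde O(H)$ batches. Lemma 2 bounds their total length by $\tilde O((H^{7/2}/\varepsilon^2+HL)/\mu)$. ∎

### B.4 Proof of Proposition 2

Let $\iota=\ln(4n|X|/\eta)$ and $m=\lceil16n\iota H^3/\varepsilon^2\rceil$. For each $s\in X$ and each feature $i$, take the first $m$ observations with $z_{-i}=s_{-i}$. Let $\hat q_i(s)$ be the fraction of them in which feature $i$ is observed.

Given the past and the event $z_{-i}=s_{-i}$, feature $i$ is observed with probability $q_i(s)$. This uses independence and the absence of self-censoring. The selected indicators are thus independent Bernoulli variables. By the Chernoff bound, with probability at least $1-\eta/2$, all Bernoulli divergences satisfy $\mathrm{KL}(\hat q_i(s)\,\|\,q_i(s))\le\iota/m$.

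Squared Hellinger distance is at most KL divergence and is subadditive over products. The product estimate $\widehat M$ therefore satisfies $\operatorname{hel}(\widehat M,M)^2\le n\iota/m\le\varepsilon_M^2$, and Lemma 1 applies.

For each pair $(s,i)$, a history supplies at most $L$ usable observations, and at least $L\alpha\mu$ in expectation. The length argument of Lemma 2 gives almost sure termination. It also shows that $O((m+L\iota)/(\alpha\mu))$ observations suffice with probability at least $1-\eta/2$. ∎

## C Proof for Section 5: the lower bound

**Parameters.** Put
$$D=\lfloor\sqrt H\rfloor\ge4,\qquad d=\min\{\lfloor K/2\rfloor,\lfloor D/4\rfloor\},\qquad\kappa=\frac H{4D},\qquad\xi=\frac{700\,\varepsilon}{HD}.$$
The bound on $\varepsilon$ gives $\xi\le1/(8D^2)$.

**States.** There is one always-observed feature, and one binary feature for each $j\in\{1,\dots,d\}\times\{\pm1\}$. The reachable states are listed below.

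| State | Range | First feature | Binary features |
|---|---|---|---|
| $\mathsf{bet}_w$ | $-D\le w\le D$ | $(\mathrm{bet},w)$ | all zero |
| $\mathsf{play}_w$ | $-D<w<D$ | $(\mathrm{play},w)$ | all zero |
| $\mathsf{audit}_{w,j}$ | $-D<w<D$ | $(\mathrm{play},w)$ | only feature $j$ is one |
| $\mathsf{sink}$ | | sink | all zero |

Their number is $(2D+2)+(2D-1)(2d+1)\le2D^2\le2H$. All other states are absorbing with reward zero.

**Transitions.** The actions are *quit* and all pairs $(\tau,y)\in\{\pm1\}^d\times\{\pm1\}$. The states $\mathsf{sink}$ and $\mathsf{bet}_{\pm D}$ are absorbing. From the remaining reachable states, *quit* leads to $\mathsf{sink}$, and $(\tau,y)$ acts as follows.

- From $\mathsf{bet}_w$, move to $\mathsf{play}_w$ with probability $1/2$, and to each $\mathsf{audit}_{w,(i,-\tau_i)}$ with probability $1/(2d)$.
- From $\mathsf{play}_w$, move to $\mathsf{bet}_{w+y}$.
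- From $\mathsf{audit}_{w,j}$, move to $\mathsf{bet}_w$ if $y=-1$, and to $\mathsf{sink}$ if $y=1$.

**Rewards.** Let $\phi(\mathsf{sink})=0$. On states with counter $w$, let $\phi=H/2+\kappa w\in[H/4,3H/4]$. Set
$$\varrho(s,a)=\frac{\phi(s)}H-\frac{\gamma^2\kappa\xi}2\,\mathbf 1_{s\in\{\mathsf{bet}_w:\,|w|<D\}}.$$
Since $\kappa\xi\le H/(32D^3)<1/2$, the rewards lie in $[0,1]$.

**Missingness.** Let $z_{w,j}$ be $\mathsf{play}_w$ with feature $j$ erased. It is compatible with exactly two states, $\mathsf{play}_w$ and $\mathsf{audit}_{w,j}$. For a sign array $\sigma=(\sigma_{w,i})$, define $M_\sigma$ by
$$p_{z_{w,(i,v)}}=\frac{1+\xi v\sigma_{w,i}}{2d}.$$
All other incomplete observations have probability zero, and complete observations receive the remaining probability. This function is MAR with at most $2d\le K$ patterns per state. The state $\mathsf{play}_w$ is never observed completely. Let $M_0$ be the function obtained by setting $\sigma=0$.

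**Logging.** Let $b_0$ give probability $L\mu$ to each listed state other than $\mathsf{bet}_0$, and the rest to $\mathsf{bet}_0$. Then $b_0(\mathsf{bet}_0)\ge1/2$. The logging policy always quits. Its coverage is $\mu$, and each history is determined by its first observation.

**The data reveal little about each sign.** Flipping $\sigma_{w,i}$ changes $M_\sigma$ in three states. Bounding KL divergence by $\chi^2$ divergence gives at most $8\xi^2/d$ at $\mathsf{play}_w$, and at most $16\xi^2/d$ at each of $\mathsf{audit}_{w,(i,\pm1)}$. The divergence between the laws of at most $N/L$ histories is therefore at most $40N\mu\xi^2/d$.

Suppose from now on that
$$N\le\frac d{2000\,\mu\xi^2},\tag{8}$$
and draw $\sigma$ uniformly. By Pinsker's inequality, the two laws are within total variation distance $1/10$. Hence every randomized guess of $\sigma_{w,i}$ from the data is wrong with probability at least $9/20$.

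**Loss in one round.** Consider a policy started at $\mathsf{bet}_0$, with value $V$. Round $k$ consists of times $2k$ and $2k+1$. It is *active* if $s_{2k}=\mathsf{bet}_w$ with $|w|<D$. Define
$$\Lambda_k=\mathbf 1_{\text{active}}\big(\kappa\xi/2+\phi(s_{2k})-\phi(s_{2k+2})\big).$$
Substituting the rewards into the telescoping identity
$$V=\phi(\mathsf{bet}_0)+\sum_t\gamma^t\,\mathbb E\big[\varrho(s_t,a_t)+\gamma\phi(s_{t+1})-\phi(s_t)\big]$$
gives
$$H/2-V\ge\sum_k\gamma^{2k+2}\,\mathbb E\Lambda_k,\tag{9}$$
with equality if the policy never quits.

After a bet $\tau$, call the observations $z_{w,(i,\tau_i)}$ *winning*. The *honest* response is $y=1$ after a winning observation and $y=-1$ otherwise. Any other response, or quitting in either step of an active round, is a *deviation*. Let $e_k$ be the fraction of coordinates with $\tau_i\ne\sigma_{w,i}$ in round $k$. Put $e_k=0$ if the round is inactive or no bet is placed.

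With honest responses, the expected increase of $\phi$ in an active round is
$$\frac\kappa2\sum_i\frac{\xi\tau_i\sigma_{w,i}}d=\frac{\kappa\xi}2(1-2e_k).$$
The expected loss is then $\kappa\xi e_k$. Given the observation, every other response adds at least $\kappa$ to it:

- After a winning observation, the state is $\mathsf{play}_w$, so $y=-1$ costs $2\kappa$.
- After a complete observation of an audit state, $y=1$ costs at least $H/4\ge\kappa$. Quitting costs at least this much after any observation.
- After a non-winning $z_{w,j}$, the audit state has posterior probability $1/(d+1)$. So $y=1$ costs at least $(H/4-2\kappa d)/(d+1)=\kappa(D-2d)/(d+1)\ge\kappa$.

Quitting instead of betting gives $\Lambda_k\ge H/4\ge\kappa$. Consequently,
$$\mathbb E\Lambda_k\ge\mathbb E\big[\kappa\xi e_k+\kappa\mathbf 1_{\text{deviation in round }k}\big]\ge0.\tag{10}$$
Honest play with $\tau=(\sigma_{w,i})_i$ has zero expected loss. The optimal value from $\mathsf{bet}_0$ is therefore $H/2$.

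**Reduction to honest policies.** Given $\pi$, let $\pi^\circ$ follow $\pi$ until it would first deviate, and from then on play honestly with a fixed bet. Couple the two runs. If $\pi$ does not deviate in the first $D^2$ rounds, their errors $e_k$ agree in those rounds. Otherwise, the deviation term $\kappa\ge\kappa\xi D^2$ covers all errors of $\pi^\circ$ in those rounds.

For $k<D^2$, we have $\gamma^{2k+2}\ge(1-1/H)^{2H}\ge1/8$, since $H\ge16$. Also, a run starts at $\mathsf{bet}_0$ with probability at least $1/2$, and the agent sees when it does. Thus (9) and (10) imply
$$\sup_{\pi'}V_{M_\sigma}(\pi')-V_{M_\sigma}(\pi)\ge\frac{\kappa\xi}{16}\,\mathbb E^{\pi^\circ}_{M_\sigma}\sum_{k<D^2}e_k.\tag{11}$$
Here and below, expectations over runs start at $\mathsf{bet}_0$.

**Learning during execution does not help.** In every state, $\mathrm{KL}(M_\sigma(s)\,\|\,M_0(s))\le\xi^2$, again by the $\chi^2$ bound. Only one observation per round contributes. The laws of the first $D^2$ rounds under $M_\sigma$ and $M_0$ are thus within total variation distance $D\xi/\sqrt2\le1/45$. With $e_k$ still measured against $\sigma$, this gives
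$$\mathbb E^{\pi^\circ}_{M_\sigma}\sum_{k<D^2}e_k\ge\mathbb E^{\pi^\circ}_{M_0}\sum_{k<D^2}e_k-\frac{D^2}{45}.\tag{12}$$

**Many bets are wrong.** Under $M_0$ and honest play, the counter $w_k$ moves by $+1,-1,0$ with probabilities $\frac14,\frac14,\frac12$ until absorption, whatever the bets are. Its law is therefore independent of the policy. By Kolmogorov's maximal inequality, it is absorbed within $D^2$ rounds with probability at most $1/2$. The expected number $\bar n$ of active rounds among the first $D^2$ is hence at least $D^2/2$.

Let $\pi$ be the learner's output, chosen arbitrarily if the learner has not stopped within $N$ observations. Put
$$\bar e=\frac1{\bar n}\,\mathbb E^{\pi^\circ}_{M_0}\sum_{k<D^2}e_k\in[0,1].$$
This is an average, with fixed weights, of the probabilities
$$\mathbb P^{\pi^\circ}_{M_0}\big(\tau_i\ne\sigma_{w,i}\text{ in round }k\ \big|\ w_k=w\big).$$
In each of them, the conditional law of $\tau_i$ is determined by $\pi$, so it is a randomized guess from the data. Averaging over $\sigma$, the data and the learner's randomness gives $\mathbb E\bar e\ge9/20$. Therefore $\mathbb P(\bar e>1/4)\ge4/15$.

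**Concluding the proof.** On the event $\bar e>1/4$, the right side of (12) is at least $D^2/8-D^2/45\ge D^2/10$. By (11), the policy then loses at least
$$\frac{\kappa\xi D^2}{160}=\frac{700}{640}\,\varepsilon>\varepsilon.$$
So, under (8), there is a $\sigma$ for which the learner fails with probability at least $4/15>1/4$. A successful learner must therefore have
$$N>\frac{d\,H^2D^2}{2000\cdot700^2\,\mu\varepsilon^2}.$$
Since $d\ge\min\{K,\sqrt H\}/8$ and $D^2\ge H/4$, this proves Theorem 3. ∎
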